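# Linear bandits with vanishing noise in an optimal number of batches

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lumbreras and Tomamichel (2024) obtained polylogarithmic regret for linear bandits on the unit sphere of $\mathbb R^d$ when the subgaussian noise parameter vanishes linearly at the optimal action. Their algorithm adapts $\Theta(T/d)$ times in $T$ rounds. We determine how far this number can be reduced. For fixed $d\neq4$, regret $\log^2T$ is attainable with $(\log\log T-\log\log\log T)/\log\gamma_d+O(1)$ batches, where $\gamma_2=7/5$, $\gamma_3=5/4$ and $\gamma_d=(d+1)^2/((d+1)^2-4)$ for $d\ge5$. Up to the additive constant, every polylogarithmic guarantee needs this many batches. For $d=4$ we determine the leading constant to within five percent. For $d\le3$ we also find the exact regret exponent for every number of batches. If only the variance of the noise vanishes, exponentially more batches are necessary.

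## 1 Introduction

**Background.** In a linear bandit on the sphere, a learner plays unit vectors $a_t$ and receives rewards with mean $\langle\theta,a_t\rangle$, where $\theta$ is an unknown unit vector. Noise of constant size forces regret of order $\sqrt T$. Lumbreras and Tomamichel (2024) assumed instead that the noise is subgaussian with variance proxy at most $1-\langle\theta,a_t\rangle^2$. Their algorithm LinUCB-VN then has regret $O(d^4\log^3T)$. It works in batches of $2(d-1)$ actions.

Their motivation was the tomography of pure quantum states, where the same bound holds for the variance only. That problem was treated by Lumbreras, Terekhov and Tomamichel (2024) and Lumbreras and Tomamichel (2026). The former paper uses $O(T/\log T)$ rounds of adaptivity and asks how many are needed.

For constant noise, about $\log_2\log T$ batches are necessary and sufficient for near-minimax regret with finitely many arms (Perchet et al., 2016; Gao et al., 2019). Doubly logarithmic bounds are also known for linear bandits (Ruan et al., 2021) and Lipschitz bandits (Feng et al., 2022). These algorithms spend polynomial regret in each batch, which a polylogarithmic budget does not allow. We know of no earlier lower bound, or doubly logarithmic upper bound, on the number of batches under vanishing noise.

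**The model and main result.** We keep the vanishing noise model and restrict the learner to $M$ batches, whose lengths it may choose adaptively. A batch of LinUCB-VN-type actions with regret about $R$ divides the squared estimation error by $R$. This suggests regret $T^{1/M}$, and hence $\log T/\log\log T$ batches for polylogarithmic regret. The true number is exponentially smaller. Define

$$\gamma_d=\min\Big\{\frac{3d+1}{3d-1},\ \frac{(d+1)^2}{(d-1)(d+3)}\Big\}.$$

**Theorem 1 (main result).** *Fix $d\ge2$ with $d\ne4$. For large $T$ and any $\bar R\in[\log^2T,T]$, the least number of batches with which worst-case expected regret at most $\bar R$ is attainable equals*

$$\frac1{\log\gamma_d}\,\log\frac{\log T}{\log\bar R}+O_d(1).$$

Theorems 5 and 6 also describe the minimax regret for fixed $M$, up to logarithmic factors.

- For $d\le3$ it is $T^{1/p_M}$, with $p_M$ given explicitly in Section 2. On the circle the exponents are $1,\frac12,\frac13,\frac5{23},\frac{25}{171},\dots$
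- For $d\ge5$ it is $T^{1/M}$ whenever $M\le(d^2+3)/4$. It is polynomially smaller once $M\ge d^2/4+O(d^{3/2})$. The bounds differ by at most $d$ batches throughout.

For $d=4$ our bounds do not quite meet: the leading constant lies between $1/\log(25/21)\approx5.74$ and $1/\log(13/11)\approx5.99$. We treat $d$ as fixed, and our constants, unlike those of LinUCB-VN, are not polynomial in $d$.

**Technical challenges.** A reward far from $1$ shows that $\theta$ is not near the action played. We use this to cut holes in the confidence region. Actions near the surviving candidates must then have little noise in total, so averages over them are unusually accurate. The learner can select these actions after the batch, by replaying it in order.

The resulting region may be scattered. Its diameter determines the cost of the next batch, while its volume determines how finely that batch can search. The analysis must therefore follow both. The two terms in $\gamma_d$ correspond to the two extreme shapes: a few tiny clusters far apart, and one full ball.

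For lower bounds, Lumbreras and Tomamichel (2024, Appendix E) point out that divergences between environments blow up as the variance vanishes. We compare each environment with a reference that depends only on a coarse description of $\theta$. The two differ substantially only at actions that a precommitted batch is unlikely to contain.

## 2 Notation and model

Let $\mathbb S$ be the unit sphere of $\mathbb R^d$, let $T\ge3$, and put

$$n=d-1,\qquad\kappa=\max\{1,\,2n/(n+2)\},\qquad\gamma=\gamma_d.$$

Constants $c,C>0$ depend only on $d$ and may change from line to line.

An $M$-batch policy announces a list of actions in $\mathbb S$, observes their rewards, and repeats this at most $M$ times, for $T$ rounds in total. Each list may depend on earlier batches and on internal randomness. Let $\mathcal F_{t-1}$ be generated by the lists announced so far and the rewards before round $t$. An environment consists of $\theta\in\mathbb S$ and rewards $r_t=\langle\theta,a_t\rangle+\epsilon_t$ with

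$$\mathbb E[e^{\lambda\epsilon_t}\mid\mathcal F_{t-1}]\le\exp\big(\lambda^2(1-\langle\theta,a_t\rangle^2)/2\big)\quad\text{for all }\lambda\in\mathbb R.\tag{1}$$

In particular, $\epsilon_t$ is conditionally $\|a_t-\theta\|$-subgaussian. We write

$$\ell_t=1-r_t,\qquad\mu_t(x)=1-\langle x,a_t\rangle=\tfrac12\|a_t-x\|^2\quad(x\in\mathbb S).$$

The regret is $\sum_t\mu_t(\theta)$. Its minimax expectation over $M$-batch policies is $\mathcal R_M(T)$.

Our exponents come from two sequences, starting at $\omega_0=0$ and $\zeta_0=1$. For $d\le3$,

$$\omega_j=\max\Big\{\omega_{j-1}+\tfrac12,\ \frac{2\zeta_{j-1}}{3n+2}\Big\},\qquad\zeta_j=1+\max\{\zeta_{j-1}+\omega_j,\ (n+2)\omega_j\}.\tag{2}$$

For $d\ge4$,

$$\omega_j=\max\Big\{\omega_{j-1}+\tfrac12,\ \frac{\zeta_{j-1}}{n+\kappa}\Big\},\qquad\zeta_j=1+(n+2)\omega_j.\tag{3}$$

Put $p_M=1+2\omega_{M-1}$, and $p_M=0$ for $M\le0$. Direct induction gives the following.

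- For $d=2$: $p_M=M$ if $M\le3$, and $p_M=4(7/5)^{M-3}-1$ otherwise.
- For $d=3$: $p_M=M$ if $M\le5$, and $p_M=\frac{29}4(5/4)^{M-6}-1$ otherwise.
- For $d\ge4$: $p_1=1$ and $p_{M+1}=p_M+1+\dfrac{\max\{0,\,4p_M-d^2+1\}}{(d-1)(d+3)}$.

Thus $p_M=\Theta_d(\gamma^M)$ for $d\ne4$, and $p_M=\Theta((25/21)^M)$ for $d=4$.

## 3 Tests and confidence region

The confidence region consists of the candidates $x\in\mathbb S$ that have passed all tests so far. Let $L=C_1\log T$ with $C_1$ large. There are three kinds of test.

**(T1)** For one round $t$:
$$|\ell_t|\le2L\|a_t-x\|.$$

**(T2)** For $m$ plays of one action, with a parameter $D$:
$$\Big|\sum_t(\ell_t-\mu_t(x))\Big|\le4D\sqrt{2Lm}.$$

**(T3)** For a set $I$ of rounds whose actions lie in $B\subseteq\mathbb S$:
$$\Big|\sum_{t\in I}(\ell_t-\mu_t(x))\Big|\le3L\bigg(\Big(\sum_{t\in I}(\ell_t-\mu_t(x))^2\Big)^{1/2}+L\sup_{a\in B}\|a-x\|\bigg).$$

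The last test adapts to the observed size of the noise. It rests on a standard empirical Bernstein argument, using the inequality of Cesa-Bianchi et al. (2007). Appendix A gives the proof.

**Lemma 2.** *Let $I\subseteq[T]$ satisfy $\{t\in I\}\in\mathcal F_{t-1}$, and let $\sigma$ be a constant with $\|a_t-\theta\|\le\sigma$ for $t\in I$. If $L\ge4\log T$, then with probability at least $1-10Te^{-L}$,*

$$\Big|\sum_{t\in I}\epsilon_t\Big|\le3L\bigg(\Big(\sum_{t\in I}\epsilon_t^2\Big)^{1/2}+L\sigma\bigg).$$

## 4 Algorithm for batched bandits with vanishing noise: Probe-and-Sweep

For $h\in(0,1]$, an *$h$-cell* is a nonempty intersection of $\mathbb S$ with a half-open dyadic cube of diameter in $(h/8,h/4]$. The cells form nested partitions, and we identify scales that give the same partition.

Let $S_j$ be the confidence region after batch $j$, with $S_0=\mathbb S$. Let $D_j=\frac12\operatorname{diam}S_j$, and let $K_j(h)$ be the number of $h$-cells meeting $S_j$. Since $\mathbb S$ has dimension $n$, there is $A=A(d)\ge1$ such that

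$$K_j(h)\le A(D_j/h)^n\quad(h\le D_j),\qquad K_j(h')\le A(h/h')^nK_j(h)\quad(h'\le h).\tag{4}$$

Put $\Lambda=C_2L^6$. The constants $C_0,C_1,C_2$ are chosen sufficiently large, in this order.

**Algorithm 1 (Probe-and-Sweep).** The inputs are $T$, $M$, $R\ge1$ and a real number $\rho\le\log T$. In batch $j$, set $D=D_{j-1}$ and $N_j=e^\rho/D^2$.

1. *Probe.* Choose $x_0\in S_{j-1}$ and an orthonormal basis $v_1,\dots,v_n$ of $x_0^\perp$. List each of the actions $x_0$ and $\sqrt{1-D^2}\,x_0\pm Dv_i$ exactly $m=\lceil32dLR/D^2\rceil$ times.
2. *Sweep.* For each scale $h\in[T^{-C_0},1]$ with $K_{j-1}(h)\le\Lambda N_j$, append $\lceil\log_2T\rceil$ passes. A pass takes one point of $S_{j-1}$ from each $h$-cell meeting $S_{j-1}$, and lists it $\lceil\Lambda N_j/K_{j-1}(h)\rceil$ times.
3. *Play or commit.* If $j=M$, or $D=0$, or the list exceeds the remaining horizon, play $x_0$ in all remaining rounds. Otherwise play the list. In this case we call the batch *completed*.
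4. *Replay.* Start from $S_{j-1}$, read the rewards in order, and delete candidates that fail a test. A cell is *live* while it contains a candidate.
   - Apply (T1) after every round, and (T2) after the plays of each probing action.
   - After each pass at scale $h$, apply (T3) for every cell $B$ of scale in $[h,1]$. Here $I$ consists of the rounds of that pass whose action lies in $B$ and whose $h$-cell was live just before the round.

The survivors form the compact set $S_j$. If it is empty, commit to any action.

The probing actions are modelled on the symmetric pairs of LinUCB-VN. The sweep and the replay are the new steps.

**Lemma 3.** *With probability at least $1-1/T$, every completed batch satisfies $\theta\in S_j$ and $D_j\le D_{j-1}/\sqrt R$, and*

$$\operatorname{Regret}(T)\le CM\big(R\log T+e^\rho\log^8T\big)+2TD_{M-1}^2.\tag{5}$$

*The last term is absent if the algorithm commits before batch $M$.*

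## 5 Geometric analysis of the confidence region

The next result says that a region which keeps a large diameter must become sparse. It holds for every sequence of rewards.

**Theorem 4.** *Let batch $j$ be completed, with $S_j\neq\emptyset$, and let $T^{-C_0}\le h\le D_j$. If $K_{j-1}(h)\le AqN_j$ for some $q\le1$, then*

$$K_j(h)\le\max\Big\{\frac{qh^2}{D_j^4},\ \Big(\frac q{D_j}\Big)^\kappa\Big\}.$$

*Proof sketch.* A large loss at a live cell deletes a ball around the action, and later live cells cannot lie inside that ball. The large losses therefore form a packing, which bounds the sum of their squares. If many cells survive, this makes (T3) accurate enough to separate two survivors at distance $D_j$, a contradiction. Appendix B gives the proof. The packing step is akin to the classical bound on successive nearest-neighbour distances (Kulkarni and Posner, 1995).

## 6 Regret analysis

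**Theorem 5.** *With suitable inputs, Probe-and-Sweep has the following guarantees in every environment.*

*(a) Its expected regret is at most $CM\,T^{1/p}\log^8T$. Here $p=p_M$ for $d\le3$, $p=M$ for $d=4$, and $p=\max\{M,p_{M-d}\}$ for $d\ge5$.*

*(b) For every $d\ge2$, large $T$ and $\bar R\in[\log^2T,T]$, it has expected regret at most $\bar R$ with at most $\log_\gamma(\log T/\log\bar R)+C$ batches.*

*Proof sketch.* Think of $e^{-z}$ as the volume of the region divided by the size of the next sweep. If the diameter falls quickly, $z$ grows because the region lies in a small ball. Otherwise we apply Theorem 4 at the scale where its two terms agree. In both cases $z$ grows to at least $\gamma z+\rho$. Since at least one cell survives, a large $z$ also forces a small diameter. Appendix C gives the proof.

## 7 Minimax lower bound

**Theorem 6.** *For all $d\ge2$ and $M\ge1$,*

$$\mathcal R_M(T)\ge\frac{c\,T^{1/p_M}}{M^2\log T}.$$

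*In each hard environment, the reward law depends only on the action and the index of the batch.*

*Proof sketch.* We draw $\theta$ from a nested family of random sets and arrange that batch $j$ reveals almost nothing beyond the $j$-th set. For $d\ge4$ these sets are cubes in a chart. For $d\le3$ they are unions of a few much smaller clusters, and the difference between clusters is hidden in rare rewards. Short batches cannot get ahead of this schedule, and the first long batch is expensive. Appendix D gives the proof.

**Proof of Theorem 1.** The upper bound is Theorem 5(b). Hence the least admissible $M$ is $O(\log\log T)$. For this $M$, Theorem 6 gives $T^{1/p_M}\le C\bar RM^2\log T\le\bar R^2$ when $T$ is large. Since $p_M\le C\gamma^M$, the lower bound follows. ∎

For $d=4$, the same argument gives base $25/21$ in the lower bound and base $13/11$ in the upper bound.

The subgaussian assumption is essential for doubly logarithmic adaptivity.

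**Proposition 7.** *Suppose the rewards take values $\pm1$ with mean $\langle\theta,a_t\rangle$, so that their variance is $1-\langle\theta,a_t\rangle^2$. Then every $M$-batch policy has worst-case expected regret at least $cT^{1/M}/M^2$. Polylogarithmic regret therefore requires $\Omega(\log T/\log\log T)$ batches.*

**Note.** For $d=3$, this is the qubit problem of Lumbreras, Terekhov and Tomamichel (2024).

## 8 Open problems

- What is the constant for $d=4$? For $d\ge5$, what is the exact exponent when $M>(d^2+3)/4$?
- Can the optimal number of batches be attained with regret and running time polynomial in $d$?
- Our hard environments change their noise between batches. Do fewer batches suffice when each action has a fixed reward law?

## References

- N. Cesa-Bianchi, Y. Mansour and G. Stoltz. Improved second-order bounds for prediction with expert advice. *Machine Learning*, 2007.
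- Y. Feng, Z. Huang and T. Wang. Lipschitz bandits with batched feedback. *NeurIPS*, 2022.
- Z. Gao, Y. Han, Z. Ren and Z. Zhou. Batched multi-armed bandits problem. *NeurIPS*, 2019.
- S. Kulkarni and S. Posner. Rates of convergence of nearest neighbor estimation under arbitrary sampling. *IEEE Transactions on Information Theory*, 1995.
- J. Lumbreras, M. Terekhov and M. Tomamichel. Learning pure quantum states (almost) without regret. arXiv:2406.18370, 2024.
- J. Lumbreras and M. Tomamichel. Linear bandits with polylogarithmic minimax regret. *COLT*, 2024. arXiv:2402.12042.
- J. Lumbreras and M. Tomamichel. Learning pure quantum states in any dimension (almost) without regret. arXiv:2605.09019, 2026.
- A. Nemirovski. On parallel complexity of nonsmooth convex optimization. *Journal of Complexity*, 1994.
- V. Perchet, P. Rigollet, S. Chassang and E. Snowberg. Batched bandit problems. *Annals of Statistics*, 2016.
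- Y. Ruan, J. Yang and Y. Zhou. Linear bandits with limited adaptivity and learning distributional optimal design. *STOC*, 2021.

## A Proofs of Sections 3 and 4

### A.1 Proof of Lemma 2

We may assume $\sigma>0$. The inequality $e^{y-y^2}\le1+y$ for $y\ge-1/2$ implies, for all real $y$,

$$e^{y-y^2}\le1+y+|y|\mathbf 1\{|y|>1/2\}.$$

Take $y=\lambda\epsilon_t\mathbf 1\{t\in I\}$ with $|\lambda|\le1/(L\sigma)$. This variable is conditionally centred and $1/L$-subgaussian. By Cauchy–Schwarz, the last term has conditional mean at most $\sqrt2L^{-1}e^{-L^2/16}\le1/T$.

Put $X=\sum_I\epsilon_t$ and $V=\sum_I\epsilon_t^2$. Then $\mathbb Ee^{\lambda X-\lambda^2V}\le(1+1/T)^T\le e$. Markov's inequality and a union bound show that, outside an event of probability $2(T+1)e^{1-L}+2Te^{-L^2/2}\le10Te^{-L}$, we have $V\le TL^2\sigma^2$ and

$$|X|\le\lambda V+L/\lambda\qquad\text{for all }\lambda=2^{-i}/(L\sigma),\ 0\le i\le T.$$

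Let $W=\sqrt V+L\sigma$. One of these values has $1/\lambda\in[W,2W]$, and it gives $|X|\le(1+2L)W\le3LW$. ∎

### A.2 Proof of Lemma 3

Condition on the start of batch $j$ and suppose $\theta\in S_{j-1}$. Every listed action is within $2D+\sqrt2D\le4D$ of $\theta$.

The parameter $\theta$ fails a given test with probability at most $10Te^{-L}$. For (T1), use the subgaussian tail bound and $\mu_t(\theta)\le\|a_t-\theta\|$. For (T2), use Azuma's inequality. For (T3), use Lemma 2, which applies because liveness before round $t$ depends only on earlier rewards.

Each round belongs to at most one pass and $C\log T$ tested cells. So a batch has at most $CT\log T$ tests involving any listed action, and there are at most $T$ batches. For large $C_1$, $\theta$ passes all tests with probability at least $1-1/T$.

By (T2), survivors $x,x'$ satisfy $|\langle x-x',a\rangle|\le8D\sqrt{2L/m}$ for every probing action $a$. The two actions in the $i$-th pair differ by $2Dv_i$. Hence all coordinates of $x-x'$ in the basis $x_0,v_1,\dots,v_n$ are at most $8\sqrt{2L/m}$ in absolute value. This gives $D_j\le4\sqrt{2dL/m}\le D/\sqrt R$.

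A pass has at most $2\Lambda N_j$ rounds, and there are at most $C\log^2T$ passes. The list therefore has length at most $C(R\log T+e^\rho\log^8T)/D^2$, and each action costs at most $8D^2$. The same bound covers an early commitment, since the remaining horizon is then shorter than the list, or $D=0$. A commitment in batch $M$ costs at most $2TD_{M-1}^2$. ∎

## B Proof of Theorem 4

Write $D=D_j$. The sweep at scale $h$ took place, because $Aq\le\Lambda$. By (4), at most $A$ cells of scale $D$ meet $S_j$. One of them, $B$, contains at least $K_j(h)/A$ of the $h$-cells meeting $S_j$. Choose $x\in B\cap S_j$, and then $x'\in S_j$ with $D\le\|x-x'\|\le2D$.

**Choosing a pass.** During this sweep, the number of live $h$-cells in $B$ is nonincreasing and lies in $[1,T]$. Hence some pass ends with $k$ of them and starts with at most $2k$, where $k\ge K_j(h)/A$. Let $I$ be the set used in (T3) for this pass and $B$, and put $m=|I|$. The $k$ surviving cells contribute all their plays, so

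$$m\ge\frac{k\Lambda N_j}{K_{j-1}(h)}\ge\frac{k\Lambda}{Aq}.\tag{6}$$

**Bounding the losses.** At round $t\in I$, test (T1) deletes the open ball of radius $b_t=|\ell_t|/(2L)$ around $a_t$. Since $x$ survives, $b_t\le D/4$.

Call $t\in I$ *loud* if $b_t>h/2$. A loud round deletes its own cell, so there are at most $2k$ loud rounds. If $t$ is loud and $t'\in I$ comes later, the cell of $a_{t'}$ contains a point outside the deleted ball. Therefore

$$\|a_t-a_{t'}\|\ge b_t-h/4\ge b_t/2.$$

Let $b_{(i)}$ be the $i$-th largest loud radius. The actions with the $i$ largest radii form a $b_{(i)}/2$-separated subset of $B$. Thus $i\le C(D/b_{(i)})^n$, and

$$\sum_{t\in I}b_t^2\le mh^2+CD^2\sum_{i\le2k}i^{-2/n}\le mh^2+CLD^2k^{2-2/\kappa}.\tag{7}$$

Here we used $2-2/\kappa=\max\{0,1-2/n\}$. The factor $L$ covers the harmonic sum when $n=2$.

**Comparing two survivors.** For $t\in I$ we have $\mu_t(x)\le D^2/32$ and $9D^2/32\le\mu_t(x')\le3D^2$. Both points pass (T3). The triangle inequality and (7) give

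$$\frac{mD^2}4\le6L\bigg(\Big(\sum_I\ell_t^2\Big)^{1/2}+3\sqrt mD^2+3LD\bigg)\le CL^3\big(\sqrt m\,h+Dk^{1-1/\kappa}+\sqrt mD^2\big).$$

Since $k^{1-1/\kappa}/D\ge1$, it follows that

$$m\le CL^6\max\{h^2/D^4,\ k^{1-1/\kappa}/D\}.$$

Combine this with (6) and put $\eta=CAL^6/\Lambda$. We obtain $k\le\eta qh^2/D^4$ or $k\le(\eta q/D)^\kappa$. For large $C_2$ we have $\eta\le1/A$. The theorem follows from $K_j(h)\le Ak$ and $\kappa\ge1$. ∎

## C Proofs of Section 6

We work on the event of Lemma 3, whose complement contributes at most $2$ to the expected regret. By (5), we only need to bound $D_{M-1}$ when $M-1$ batches are completed and $D_{M-1}>0$. All batches below are among these.

Put $w_j=\log(1/D_j)$, so that $N_{j+1}=e^{\rho+2w_j}$ and

$$w_0=0,\qquad w_j\ge w_{j-1}+\tfrac12\log R.\tag{8}$$

Define

$$U(z,w)=\frac{3w}2\quad(n\le2),\qquad U(z,w)=\frac{(n-2)z+(2n+8)w}{n^2+4}\quad(n\ge2).$$

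The formulas agree at $n=2$. The function $U$ is nondecreasing in both arguments, and $u=U(z,w)$ solves

$$(n-2)u-z+4w=\kappa(nu-z+w).\tag{9}$$

For $z>0$ put $w_-=2z/(3n+2)$ and $w_+=z/(n+\kappa)$, so that $w_-\le w_+$. Substitution shows that

$$nU(z,w)-z+w\ge0\iff w\ge w_-,\qquad 0\le w\le w_+\implies w\le U(z,w)\le z/n.\tag{10}$$

We say that $S_j$ *certifies* $z>0$ if

$$K_j(h)\le AN_{j+1}e^{-z}h^{-n}\quad\text{for all }h\le\exp\big(-\max\{w_j,U(z,w_j)\}\big).$$

By (4),

$$S_j\text{ certifies every positive }z\le(n+2)w_j+\rho.\tag{11}$$

Suppose $S_j$ certifies $z$ and batch $j+1$ is completed. The probes fit in the horizon, so $w_j\le\frac12\log T$ and $N_{j+1}\le T^2$. Evaluate the definition at its largest $h$ and use $K_j(h)\ge1$. The coefficient of $z$ in $nU$ is less than $1$, so $z\le C\log T$. We choose $C_0$ so that this implies $e^{-z/n}\ge T^{-C_0}$. All scales at which we apply Theorem 4 are at least $e^{-z/n}$.

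**Lemma 8.** *If $S_{j-1}$ certifies $z$, then $w_j\ge2z/(3n+2)$, and $S_j$ certifies every $z'$ with $z\le z'\le\gamma z+\rho$. If $n\le2$, it certifies every $z'$ with $z\le z'\le z+w_j+\rho$.*

*Proof.* Write $w=w_j$. If $w>w_+$, then $w\ge w_-$ and $(n+2)w\ge\gamma z$. For $n\le2$ we also have $(n+2)w\ge z+w$. All claims then follow from (11).

Suppose $w\le w_+$. Put $u=U(z,w)$, $h=e^{-u}$ and $q=e^{nu-z}$. By (10), $h\le D_j$ and $q\le1$. Moreover $u\ge\max\{w_{j-1},U(z,w_{j-1})\}$, so $K_{j-1}(h)\le AqN_j$. Theorem 4 and (9) give

$$0\le\log K_j(h)\le(n-2)u-z+4w=\kappa(nu-z+w).$$

Thus $w\ge w_-$ by (10). For $h'\le h$, (4) yields

$$K_j(h')\le AN_{j+1}\,e^{-F(w)-\rho}\,(h')^{-n},\qquad F(w)=z+2\big(U(z,w)-w\big).$$

By monotonicity of $U$, $S_j$ certifies every $z'$ with $z\le z'\le F(w)+\rho$.

For $n\le2$ we have $F(w)=z+w\ge z+w_-=\gamma z$. For $n\ge3$, the function $F$ is affine, and

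$$F(w_-)=\frac{3n+4}{3n+2}\,z,\qquad F(w_+)=\frac{(n+2)^2}{n(n+4)}\,z.$$

Its minimum on $[w_-,w_+]$ is therefore $\gamma z$. ∎

**Lemma 9.** *Let $n\ge2$ and $\rho\ge0$. If $S_j$ certifies $z$, then $w_{j+d}\ge z/(n+2)$.*

*Proof.* Since $\kappa\le2$, we may assume $w_{j+d}\le w_+$. Fix $h=e^{-z/n}$. By (10) and certification, $K_j(h)\le AN_{j+1}$. For $j<l\le j+d$ we have $h\le D_l^{(n+4)/(n+2)}$. Hence $h\le D_l$ and $h^2/D_l^4\le D_l^{-\kappa}$.

Set $q_{j+1}=1$ and $q_{l+1}=q_lD_l^{2-\kappa}\le1$. Applying Theorem 4 inductively gives

$$K_l(h)\le q_lD_l^{-\kappa}\le q_{l+1}N_{l+1}\qquad(j<l\le j+d).$$

Since $K_{j+d}(h)\ge1$,

$$\kappa w_{j+d}\ge(2-\kappa)\sum_{l=j+1}^{j+n}w_l\ge n(2-\kappa)w_{j+1}=2\kappa w_{j+1}.$$

Lemma 8 now gives $w_{j+d}\ge4z/(3n+2)\ge z/(n+2)$. ∎

### C.1 Proof of Theorem 5(a)

Take $R=e^\rho=T^{1/p}$. It suffices to show $w_{M-1}\ge\rho(p-1)/2$, because then $TD_{M-1}^2\le R$. For $p=M$ this follows from (8).

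Let $d\le3$. We claim that $w_j\ge\rho\omega_j$ and that $S_j$ certifies $\rho\zeta_j$. This holds at $j=0$ by (11). In the induction step, (8) and Lemma 8 supply the two terms defining $\omega_j$ in (2). Lemma 8 and (11) then supply the two terms defining $\zeta_j$. Taking $j=M-1$ proves the result.

Let $d\ge5$ and $M>d$. Now $\gamma=(n+2)/(n+\kappa)$. In (3), the first term of the maximum is active up to some index, and the second is active from then on. In the first range $\omega_j=j/2$, so $S_j$ certifies $\rho\zeta_j$ by (8) and (11). In the second range $\zeta_j=\gamma\zeta_{j-1}+1$, so the same holds by Lemma 8. Lemma 9 gives

$$w_{M-1}\ge\frac{\rho\,\zeta_{M-1-d}}{n+2}\ge\rho\,\omega_{M-1-d}=\frac{\rho(p_{M-d}-1)}2.\qquad∎$$

### C.2 Proof of Theorem 5(b)

Take $R=\bar R^{1/3}$ and $\rho=-8\log\log T$, so that $|\rho|\le4\log\bar R$. Define

$$z_i=\frac{|\rho|}{\gamma-1}+\gamma^i\log\bar R.$$

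This sequence increases and satisfies $z_{i+1}=\gamma z_i+\rho$. By (8) and (11), $S_{j_0}$ certifies $z_0$ for some $j_0$ depending only on $d$. By Lemma 8, $S_{j_0+i}$ certifies $z_i$, and

$$w_{j_0+i+1}\ge\frac{2\gamma^i\log\bar R}{3n+2}.$$

So a choice of $M\le\log_\gamma(\log T/\log\bar R)+C$ ensures $TD_{M-1}^2\le1$. By (5), the expected regret is at most $C\bar R^{1/3}\log T\log\log T$. This is at most $\bar R$ for large $T$, since $\bar R\ge\log^2T$. ∎

## D Proofs of Section 7

Let $H^2(P,Q)=1-\int\sqrt{dP\,dQ}$. This quantity is subadditive over products, and total variation distance is at most $\sqrt{2H^2}$. For Gaussians with common variance $\sigma^2$ and means differing by $\Delta$, we have $H^2\le\Delta^2/(8\sigma^2)$.

The next lemma combines the first-long-batch argument of Gao et al. (2019) with the idea, familiar from parallel optimization (Nemirovski, 1994), of revealing one level of the instance per round.

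**Lemma 10.** *Let a random variable $\xi$ determine $\theta$ and the law $P_{j,a}$ from which a reward for action $a$ in batch $j$ is independently drawn. Let $\mathcal G_0\subseteq\mathcal G_1\subseteq\cdots$ be finite sub-$\sigma$-fields of $\sigma(\xi)$, and let $Q_{j,a}$ be $\mathcal G_j$-measurable laws. Let $\delta_0\ge\dots\ge\delta_{M-1}>0$ and $0<\beta\le4T\delta_{M-1}^2$. Suppose that for every $a\in\mathbb S$:*

1. *$\Pr(\|a-\theta\|\ge c_0\delta_j\mid\mathcal G_j)\ge1/2$ for $0\le j<M$;*
2. *$\mathbb E[H^2(P_{j,a},Q_{j,a})\mid\mathcal G_{j-1}]\le\delta_{j-1}^2/\beta$ for $1\le j<M$.*

*Then every $M$-batch policy has expected regret at least $c_0^2\beta/(3456M^2)$ on average over $\xi$.*

*Proof.* Call batch $j$ *long* if it has at least $t_j=\beta/(72M^2\delta_{j-1}^2)$ rounds, and *short* otherwise. Since $\sum_{j\le M}t_j<T$, some batch is long.

Consider a reference run with rewards drawn from $Q_{j,a}$. In this run, the history up to and including the announcement of batch $j$ is conditionally independent of $\xi$ given $\mathcal G_{j-1}$. Both hypotheses therefore apply to the announced actions, conditionally on that history.

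Couple the real and reference runs with the same $\xi$ and the same internal randomness. While they agree, couple the rewards of each batch maximally. By hypothesis 2 and Jensen's inequality, the probability that batch $j<M$ is short and produces the first disagreement is at most

$$\sqrt{2t_j\delta_{j-1}^2/\beta}=\frac1{6M}.$$

So with probability at least $5/6$, the runs announce the same first long batch.

Let $J$ be the index of the first long batch in the reference run. By hypothesis 1, the fraction of its actions at distance at least $c_0\delta_{J-1}$ from $\theta$ has mean at least $1/2$. This fraction is thus at least $1/4$ with probability at least $1/3$. With probability at least $1/6$, the real regret is therefore at least $t_Jc_0^2\delta_{J-1}^2/8=c_0^2\beta/(576M^2)$. ∎

### D.1 Proof of Theorem 6

Put $R=T^{1/p_M}$. We may assume $R\ge4$, since the first round alone gives $\mathcal R_M(T)\ge1$. Let $\delta_j$ be $R^{-\omega_j}$ rounded down to a power of two. Then $\delta_0=1$, $\delta_j\le\delta_{j-1}/2$ and $4T\delta_{M-1}^2\ge R$. It suffices to verify Lemma 10 with $\beta=R/(C\log T)$.

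For $x\in[0,3]^n$, let $y=x/(6\sqrt n)$ and $\phi(x)=(\sqrt{1-\|y\|^2},y)$. This chart is bi-Lipschitz, and it maps a cube of side $s$ to a set of diameter at most $s/3$. The parameter $\theta$ will lie in its image.

We define rewards for actions with nonnegative first coordinate. For any other $a$, we use the negative of the reward for $-a$, which preserves both (1) and Hellinger distances. For the actions considered, $\langle\theta,a\rangle\ge-1/2$, so

$$1-\langle\theta,a\rangle^2\ge\|a-\theta\|^2/4.$$

Hence any centred $\|a-\theta\|/2$-subgaussian noise is admissible. We also use that, for $\theta'\in\mathbb S$ with $\|\theta-\theta'\|\le\delta$,

$$|\langle\theta-\theta',a\rangle|=\tfrac12\big|\|a-\theta'\|^2-\|a-\theta\|^2\big|\le\delta(\|a-\theta'\|+\delta).\tag{12}$$

**Case 1: $d\ge4$.** Let $x$ be uniform on $[0,1)^n$ and $\theta=\phi(x)$. Let $\mathcal G_j$ reveal the dyadic cube of side $\delta_j$ containing $x$, and let $\theta_j$ be the image of its centre. For all $a$ and $s>0$,

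$$\Pr(\|a-\theta\|\le s\mid\mathcal G_j)\le C(s/\delta_j)^n.\tag{13}$$

This gives hypothesis 1 with a constant $c_0$.

Put $\tau_j=\delta_j^{(n+4)/(n+2)}$. Let $\sigma=\|a-\theta_j\|/4$ if $\|a-\theta_j\|\ge2\delta_j$, and $\sigma=\tau_j/2$ otherwise. Define

$$Q_{j,a}=\mathcal N(\langle\theta_j,a\rangle,\sigma^2),\qquad P_{j,a}=\mathcal N(\langle\theta,a\rangle,\sigma^2),$$

except that $P_{j,a}$ is noiseless when $\|a-\theta\|<\tau_j$. Whenever there is noise, $\sigma\le\|a-\theta\|/2$, so these laws are admissible.

We bound $H^2$ using (12) for the two Gaussian regimes, and by $1$ in the noiseless regime. By (13),

$$\mathbb E[H^2\mid\mathcal G_{j-1}]\le C\bigg(\delta_j^2+\Big(\frac{\delta_j}{\delta_{j-1}}\Big)^n\frac{\delta_j^4}{\tau_j^2}+\Big(\frac{\tau_j}{\delta_{j-1}}\Big)^n\bigg)\le C\Big(\delta_j^2+\frac{\delta_j^{n+\kappa}}{\delta_{j-1}^n}\Big).$$

By (3), $2\omega_j\ge2\omega_{j-1}+1$ and $(n+\kappa)\omega_j\ge(n+2)\omega_{j-1}+1$. Both terms are therefore at most $C\delta_{j-1}^2/R$, which gives hypothesis 2.

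**Case 2: $d\le3$.** Put $\nu_j=\zeta_j-1-2\omega_j$. Then $\nu_0=0$, and (2) gives

$$\nu_j=\max\{\zeta_{j-1}-\omega_j,\ n\omega_j\}\in[n\omega_j,\ 3n\omega_j/2].$$

The closed forms in Section 2 give $\frac54\omega_{j-1}\le\omega_j\le2\omega_{j-1}+1$. Hence $\nu_j\ge\nu_{j-1}$ and $\omega_{j+2}\ge\nu_j/n$. Let $s_j$ be $R^{-\nu_j/n}$ rounded down to a power of two. The sequence $s_j$ is nonincreasing, and $\delta_{j+2}\le s_j\le\delta_j$.

Draw $x$ uniformly from $[0,1)^n$ and independent fair bits $b_0,\dots,b_{M-1}$. With $e_1$ the first basis vector of $\mathbb R^n$, set

$$\theta=\phi\Big(x+\sum_ib_i\delta_ie_1\Big).$$

Let $\mathcal G_j$ reveal the dyadic cube of side $s_j$ containing $x$, together with $b_0,\dots,b_{j-1}$. Flipping the hidden bit $b_j$ moves $\theta$ by at least $c\delta_j$, which gives hypothesis 1.

Let $\Sigma_j$ be the set of values of $\theta$ compatible with $\mathcal G_j$. It has diameter at most $\delta_j$. Fix a $\mathcal G_j$-measurable point $\theta_j\in\Sigma_j$, and put $g=\operatorname{dist}(a,\Sigma_j)$.

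Since $\sum_{i\ge j+2}\delta_i\le2s_j$, every point of $\Sigma_j$ is within $Cs_j$ of one of the four points

$$\phi\Big(x+\Big(\sum_{i<j}b_i\delta_i+b\,\delta_j+b'\delta_{j+1}\Big)e_1\Big),\qquad b,b'\in\{0,1\}.$$

Given $\mathcal G_{j-1}$ and all the bits, $x$ is uniform in a cube of side $s_{j-1}$. Therefore

$$\Pr(g\le s\mid\mathcal G_{j-1})\le C(s/s_{j-1})^n\qquad\text{for }s\ge s_j.\tag{14}$$

Put $\tau_j=\max\{s_j,\delta_j^{3/2}\}\le\delta_j$ and define the laws as follows.

- If $g>\tau_j$, both laws are Gaussian with standard deviation $g/2$. The mean is $\langle\theta,a\rangle$ for $P_{j,a}$ and $\langle\theta_j,a\rangle$ for $Q_{j,a}$. This is admissible because $g\le\|a-\theta\|$. By (12), $H^2\le C(\delta_j^2+\delta_j^4/g^2)$.
- If $g\le\tau_j$, then $Q_{j,a}$ is the point mass at $1$. With $\Delta=\|a-\theta\|\le2\delta_j$, the law $P_{j,a}$ gives reward $1-\Delta$ with probability $\Delta/2$, and reward $1$ otherwise. Its mean is $1-\Delta^2/2=\langle\theta,a\rangle$, and its noise is $\Delta/2$-subgaussian by Hoeffding's lemma. Here $H^2\le\Delta/2\le\delta_j$.

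Split the range $g>\tau_j$ into $O(\log T)$ dyadic intervals. For $s\ge\tau_j$ and $n\le2$ we have $s^{n-2}\delta_j^4\le\delta_j^{1+3n/2}$. So (14) gives

$$\mathbb E[H^2\mid\mathcal G_{j-1}]\le C\log T\,\bigg(\delta_j^2+\frac{\delta_js_j^n+\delta_j^{1+3n/2}}{s_{j-1}^n}\bigg).$$

By (2), both $\omega_j+\nu_j$ and $(1+3n/2)\omega_j$ are at least $\zeta_{j-1}=\nu_{j-1}+2\omega_{j-1}+1$. Also $2\omega_j\ge2\omega_{j-1}+1$. The right side is therefore at most $C\delta_{j-1}^2\log T/R$, which gives hypothesis 2. ∎

### D.2 Proof of Proposition 7

Use the prior and $\sigma$-fields of Case 1, with $R=T^{1/M}$ and $\delta_j$ equal to $R^{-j/2}$ rounded down to a power of two. Let $P_{j,a}$ and $Q_{j,a}$ be the laws on $\{\pm1\}$ with means $\langle\theta,a\rangle$ and $\langle\theta_j,a\rangle$.

If $\alpha$ and $\alpha'$ are the angles that $a$ makes with $\theta$ and $\theta_j$, then

$$H^2(P_{j,a},Q_{j,a})=1-\cos\frac{\alpha-\alpha'}2\le C\delta_j^2\le C\delta_{j-1}^2/R.$$

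Lemma 10 does not use (1), so it applies with $\beta=R/C$. ∎
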